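\documentclass[11pt,letterpaper]{article}
\usepackage[hscale=0.8,vscale=0.85]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}

\title{Positive Semi-Definite Models of Optimal Dimension and Rank\\ for the Fokker-Planck Equation}
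\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large a Gaussian positive semi-definite (PSD) model must be to solve a Fokker-Planck equation in $d$ space variables to accuracy $\eps$. For solutions that are sums of squares of functions of Sobolev smoothness $\beta$, Raj, \c{S}im\c{s}ekli and Rudi showed that dimension $P_\eps=\eps^{-(d+1)/(\beta-2)}$ suffices, up to logarithms. Under the same hypotheses, with arbitrary zeros and $\beta\ge 2d+4$, we prove that the optimal dimension is $\sqrt{P_\eps}=\eps^{-(d+1)/(2(\beta-2))}$, up to logarithms. More generally, if the coefficient matrix has rank of order $r$, the optimal dimension is $\max\{P_\eps/r,\sqrt{P_\eps}\}$, up to logarithms. The earlier bound is the bounded-rank end of this trade-off. Our lower bound allows arbitrary base points, bandwidths and coefficients. It also shows that the square-root law fails for $\beta<(d+1)/4$, so smoothness proportional to $d$ is necessary. The base points can be drawn without knowing the solution, and the exponent in the cost of sampling from the model is halved.
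\end{abstract}

\section{Introduction}

The law of a stochastic differential equation (SDE) evolves according to a Fokker-Planck equation (FPE). An approximate solution of the FPE that is non-negative and easy to integrate gives densities, marginals and independent samples at all times from a single computation. Gaussian PSD models \cite{mbr20,rc21} have both properties. Such a model is a non-negative quadratic form in $m$ Gaussian functions. The dimension $m$ controls the cost of using it: fitting is an optimization over $m\times m$ matrices, and drawing a sample takes about $m^2$ operations \cite{mbr22}.

Raj, \c{S}im\c{s}ekli and Rudi \cite{rsr23} developed this approach to SDEs. Their main approximation result \cite[Theorem~2]{rsr23} concerns a solution that is a finite sum of squares of bounded $W_2^\beta$ functions on a space-time box. It provides a model with residual $O(\eps)$ in $L^2$ and dimension
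\begin{equation}\label{eq:old}
m=O\big(P_\eps\,(\log\tfrac1\eps)^{(d+1)/2}\big),\qquad P_\eps:=\eps^{-(d+1)/(\beta-2)}.
\end{equation}
The quantity $P_\eps$ is the usual number of parameters needed to approximate a $W_2^\beta$ function of $d+1$ variables together with two derivatives, so \eqref{eq:old} looks optimal. However, a model of dimension $m$ and rank $r$ has about $mr$ parameters, and the model of \cite{rsr23} has bounded rank. We ask whether the remaining parameters can be used.

There are two difficulties. First, the matrix must remain positive semi-definite, which leaves very little room near the zeros of the solution. Second, a fast oscillation can only be built from many Gaussians, so we cannot choose the features freely. We show that for sufficiently smooth solutions both difficulties cost only logarithmic factors.

\paragraph{Contributions:}
\begin{itemize}
\item For $\beta\ge2d+4$ and every $r\ge1$, we construct a model of rank $O(r)$ and dimension $\tilde O(\max\{P_\eps/r,\sqrt{P_\eps}\})$ that is $\eps$-close to the solution in $W_2^2$ (\textbf{Theorem~\ref{thm:upper}}). With no constraint on the rank, this halves the exponent in \eqref{eq:old}. We add no positivity or non-degeneracy hypothesis. The range of $\beta$ contains the regime $\beta\ge4d+2$ singled out in \cite{rsr23}.
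\item We prove a matching lower bound for every rank, on solutions of the FPE and for the error measured by the residual and the $L^2$ distance (\textbf{Theorem~\ref{thm:lower}}). It shows in particular that \eqref{eq:old} is optimal at bounded rank, up to logarithms, and that a condition $\beta\gtrsim d$ is needed in Theorem~\ref{thm:upper}.
\item For a reflecting boundary, we show that a convex program in the data of the equation finds a model of this dimension. It yields samples with Wasserstein error $O(\eps)$ at every time, at cost $\tilde O(P_\eps)$ each (\textbf{Corollary~\ref{cor:sampling}}). The dimension \eqref{eq:old} leads to $\tilde O(P_\eps^2)$.
\end{itemize}
The appendix contains the proofs.

\section{Related Work}

\paragraph{PSD models:}
These models were introduced in \cite{mbr20}. Rudi and Ciliberto \cite{rc21} proved that dimension $\tilde O(\eps^{-d/\beta})$ suffices to approximate a smooth sum of squares in $L^2$, and \cite{rsr23} extended their argument to derivatives. Both approximate each squared function separately, which keeps the rank bounded. Later applications include sampling \cite{mbr22}, filtering \cite{ccgr24} and imputation \cite{bcr26}. The most recent of these still uses $\tilde O(\eps^{-d/\beta})$ base points \cite[Theorem~5.1]{bcr26}, and we know of no published improvement of \eqref{eq:old}. It is well known that squaring a mixture of $m$ Gaussians produces $m(m+1)/2$ components; see for example \cite{han23}.

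\paragraph{Direct simulation:}
If only samples are wanted, the FPE can be bypassed. Exact algorithms for multivariate diffusions are given in \cite{bz17} and, with finite expected cost, in \cite{bjl26}; see also \cite{ccrz26} for Langevin diffusions. These methods do not return a closed-form density. Our sampling bound is an improvement within the approach by PSD models, and we do not claim that it is cheaper than direct simulation.

\paragraph{Approximation theory:}
We borrow several classical tools. Polynomials are obtained from clustered Gaussians by finite differences, as in Mhaskar \cite{mha96} and in the flat limit of radial basis functions \cite{df02}. We expand a square into products of low and high frequencies as in Bony's paraproduct \cite{bony81}. Random thinning of a spectrum goes back to Maurey's empirical method \cite{pis81} and to work on trigonometric widths \cite{mak84}. The lower bound counts sign patterns, following Warren \cite{war68} and Maiorov \cite{mai99}. It uses the observation of Bartlett and Williamson \cite{bw96} that exponentials evaluated on a lattice are polynomials in suitable parameters.

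\section{Notations and Background}

\paragraph{Notation:}
Let $d\ge1$, $n=d+1$, $\X=(-R,R)^d$ and $\Omega=\X\times(0,R)$. Points of $\Omega$ are written $z=(x,t)$. The operators $\nabla$ and $\dv$ act on $x$. We write $W_2^\beta$ for the Sobolev space of real order $\beta$, and $\mathbb S_+^m$ for the cone of positive semi-definite $m\times m$ matrices. The symbol $\tilde O$ hides a power of $\log(1/\eps)$.

\subsection{Fokker-Planck Equation}

Consider $dX_t=\mu(X_t,t)\,dt+\sigma\,dW_t$ with a constant matrix $\sigma$, and put $D=\frac12\sigma\sigma^\top$. The density $p^\star$ of $X_t$ satisfies
\begin{equation}\label{eq:fpe}
\cL p^\star=0,\qquad\text{where}\quad \cL p=\partial_tp+\dv\cF p,\qquad \cF p=\mu p-D\nabla p .
\end{equation}
We measure the error of an approximation $\tilde p$ by
\[
\err(\tilde p)=\|\cL\tilde p\|_{L^2(\Omega)}+\|\tilde p-p^\star\|_{L^2(\Omega)} .
\]
The first term is the residual bounded in \cite[Theorem~2]{rsr23}. The second identifies which solution is being approximated; the residual alone also vanishes for $\tilde p=0$.

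\subsection{Gaussian PSD Models}

For a bandwidth $\eta\in(0,\infty)^n$, let $k_\eta(z,z')=\exp(-(z-z')^\top\diag(\eta)(z-z'))$. A Gaussian PSD model of \emph{dimension} $m$ is a function
\[
p_A(z)=\sum_{i,j=1}^mA_{ij}\,k_\eta(z,z_i)\,k_\eta(z,z_j),\qquad A\in\mathbb S_+^m,\quad z_1,\dots,z_m\in\R^n .
\]
Its \emph{rank} is the rank of $A$. The models of rank at most $r$ are exactly the sums of $r$ squares of real linear combinations of the functions $k_\eta(\cdot,z_i)$. Fixing $t$ gives a model of the same dimension in the variable $x$.

\begin{proposition}[{\cite[Theorems 1 and 2]{mbr22}}]\label{prop:sampler}
Given a non-zero Gaussian PSD model of dimension $m$ on $\R^d$ and $\eps\in(0,\frac14)$, one can draw i.i.d.\ samples from a law within Wasserstein-1 distance $\eps$ of its normalized restriction to $\X$. For fixed $d$ and $R$, each sample takes $O(m^2\log(1/\eps))$ arithmetic operations and evaluations of the error function.
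\end{proposition}

\section{Optimal Approximation of the Fokker-Planck Equation}

We use the two hypotheses of \cite{rsr23}.

\begin{assumption}\label{as:sos}
On $\Omega$, the solution of \eqref{eq:fpe} has the form $p^\star=\sum_{j=1}^qf_j^2$, where $\beta>2$ and $\|f_j\|_{W_2^\beta(\Omega)}+\|f_j\|_{L^\infty(\Omega)}\le B$.
\end{assumption}

\begin{assumption}\label{as:coef}
On $\Omega$, the quantities $|\mu_i|$, $|\partial_{x_i}\mu_i|$ and $|D_{ij}|$ are at most $B$.
\end{assumption}

\subsection{Upper Bound on the Dimension}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:sos} and~\ref{as:coef} hold with $\beta\ge2d+4$, and fix any bandwidth $\eta$. There is a constant $C=C(d,\beta,q,B,R,\eta)$ with the following property. For all $\eps\in(0,\frac14)$ and $r\ge1$, there is a Gaussian PSD model $p_A$ with base points in $\Omega$ such that
\[
\|p_A-p^\star\|_{W_2^2(\Omega)}\le\eps,\qquad \err(p_A)\le\eps,
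\]
and
\[
\rank A\le Cr,\qquad m\le C\max\Big\{\frac{P_\eps}{r},\sqrt{P_\eps}\Big\}\Big(\log\frac1\eps\Big)^{C}.
\]
In particular, dimension
\[
m=\tilde O\big(\eps^{-\frac{d+1}{2(\beta-2)}}\big)
\]
suffices. The base points can be drawn from a distribution that depends only on $\eps,r,d,\beta,q,B,R,\eta$. With probability at least $\frac12$, their number obeys the stated bound and such a matrix $A$ exists.
\end{theorem}

We outline the construction for $p^\star=f^2$. Accuracy $\eps$ requires frequencies up to $K\approx\eps^{-1/(\beta-2)}$, while we want to use only about $N^n$ base points, with $N$ as small as $\sqrt K$. This many Gaussians can reproduce all frequencies in a cube of side $N$. They can also reproduce much higher frequencies, provided these lie on few lines through the origin.

The main terms to represent are products $2wv$, where $w$ has low frequency and $v$ is small and has high frequency. We split $v=\sum_\alpha v_\alpha$ into $J$ pieces so that a short shift $\alpha$ moves the spectrum of $v_\alpha$ onto a common family of lines. Then
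\begin{equation}\label{eq:key}
\sum_\alpha\Big|e^{-\ii\alpha\cdot z}\Big(\frac{c}{\sqrt J}\,w+\frac{\sqrt J}{c}\,v_\alpha\Big)\Big|^2=c^2w^2+2wv+\frac J{c^2}\sum_\alpha|v_\alpha|^2 .
\end{equation}
The modulations do not change the sum, but they allow all $J$ terms to share their base points. In this way rank replaces dimension.

The last term in \eqref{eq:key} will be negligible. The term $c^2w^2$ has to be taken out of $f^2$, so $w$ must almost vanish where $f$ does. For the highest frequencies we take for $w$ a high power of a coarse approximation of $f$. This is very small near the zeros of $f$ and still has low degree. For frequencies near $N$, the difficulty is that a Sobolev function can have narrow peaks. We capture these by keeping a random set of lines of its spectrum.

\paragraph{Sampling method}
Suppose that the boundary is reflecting: the normal component $(\cF p^\star)_\perp$ vanishes on $\partial\X\times(0,R)$, and $p_0=p^\star(\cdot,0)$ is a probability density on $\X$.\\
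{\bf Step 1:} Draw the base points of Theorem~\ref{thm:upper} with $r=\sqrt{P_\eps}$. Find $\hat A\in\mathbb S_+^m$ that minimizes, to within $\eps^2$, the convex quadratic function
\[
\mathcal J(A)=\|\cL p_A\|^2_{L^2(\Omega)}+\|p_A(\cdot,0)-p_0\|^2_{L^2(\X)}+\|(\cF p_A)_\perp\|^2_{L^2(\partial\X\times(0,R))}.
\]
{\bf Step 2:} For a given time $t$, apply Proposition~\ref{prop:sampler} to $p_{\hat A}(\cdot,t)$.

\begin{corollary}[Sampling error]\label{cor:sampling}
Assume the hypotheses of Theorem~\ref{thm:upper} and a reflecting boundary, and let $\eps$ be small enough. With probability at least $\frac12$ over the base points, the following holds for all $t\in[0,R]$. The method returns i.i.d.\ samples from a law at Wasserstein-1 distance $O(\eps)$ from $p^\star(\cdot,t)$, and each sample costs $\tilde O(\eps^{-(d+1)/(\beta-2)})$ operations.
\end{corollary}

\begin{remark}
Operations are counted in exact real arithmetic, and we do not estimate the cost of Step~1. Our base points are tightly clustered, and we give no bound on the entries of $A$. We also give no bound on the model outside $\Omega$. Theorem~\ref{thm:upper} therefore makes no claim about the fractional equation of \cite{rsr23}, whose residual depends on values outside the box.
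\end{remark}

\subsection{Lower Bound on the Dimension}

Fix a positive definite $D$. Let $\mathcal P_B$ be the set of pairs $(p^\star,\mu)$ that satisfy Assumptions~\ref{as:sos} and~\ref{as:coef} with $q=1$, and for which $p^\star(\cdot,t)$ is a positive probability density on $\R^d$ solving \eqref{eq:fpe} on $\R^d\times(0,R)$.

\begin{theorem}\label{thm:lower}
Let $\beta>2$. There are $B,c,\eps_0>0$, depending only on $d,\beta,R,D$, with the following property. Let $\eps<\eps_0$ and $m,r\ge1$. Suppose that every pair in $\mathcal P_B$ admits a Gaussian PSD model $\tilde p$ of dimension at most $m$ and rank at most $r$ with $\err(\tilde p)\le\eps$. The base points, the bandwidth and the matrix may all depend on the pair. Then
\[
m\cdot\min\big\{r,\;m,\;\eps^{-2\beta/(\beta-2)}\big\}\ \ge\ \frac{c\,P_\eps}{\log(1/\eps)} .
\]
\end{theorem}

The first two terms in the minimum give $m\gtrsim\max\{P_\eps/r,\sqrt{P_\eps}\}$ up to a logarithm. Thus Theorem~\ref{thm:upper} is sharp, up to logarithms, at every rank. The third term gives $m\gtrsim\eps^{-(d+1-2\beta)/(\beta-2)}/\log(1/\eps)$. This exceeds $\sqrt{P_\eps}$ by a power of $1/\eps$ when $\beta<(d+1)/4$.

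\section{Conclusion}

For $\beta\ge2d+4$, the accuracy of Gaussian PSD models for the FPE is governed by the product of dimension and rank. Up to logarithms, this product must be at least $\eps^{-(d+1)/(\beta-2)}$, and every division of it with rank at most the dimension can be achieved. The optimal dimension for $2<\beta<2d+4$ remains open. It would also be useful to know how much of the gain survives when the coefficients are polynomially bounded, or when the equation is non-local.

\newpage
\appendix
\begin{center}{\LARGE Appendix}\end{center}

\section{Existence of a Sum of Squares with Sparse Spectrum}

We work on $\T^n=(\R/2\pi\Z)^n$ with normalized measure, and write $H^\beta=W_2^\beta(\T^n)$. Recall that $n\ge2$. The hypothesis of Theorem~\ref{thm:upper} reads $\beta\ge2n+2$. For vectors, $|\cdot|$ is the maximum norm. A trigonometric polynomial $F$ has degree at most $L$ if its spectrum $\spec F$ lies in $[-L,L]^n$. For such $F$, Bernstein's inequality and the bound $\|F\|_4^2\le\|F\|_\infty\|F\|_2$ give
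\begin{equation}\label{eq:bern}
\|\partial_iF\|_p\le L\|F\|_p,\qquad \|F\|_4^2\le(\#\spec F)^{1/2}\|F\|_2^2 .
\end{equation}
Throughout, $K$ and $N$ are powers of two, $K$ is larger than a constant, and
\[
\sqrt K\le N\le K/4 .
\]
We write $X\lesssim Y$ for $X\le CY$, and $X\lessapprox Y$ for $X\le C(\log K)^CY$. In this section $C$ depends only on $n$ and $\beta$. For $N\le L\le K$ put
\[
\kappa_L=(L/N)^n,\qquad \omega_L=\kappa_L^{1/(n-1)} .
\]
Since $L\le N^2\le N^n$, we have $1\le\omega_L\le L$.

\subsection{Useful Results}

A \emph{parallelepiped} is a set $\{\sum_{i=1}^ns_i\theta_i:|s_i|\le k_i\}$ with $\theta_i\in\R^n$, $|\theta_i|\le1$ and $k_i\ge1$. Its \emph{size} is $\prod_ik_i$. A set has \emph{cost} at most $V$ if it is covered by finitely many parallelepipeds of total size at most $V$. Lemma~\ref{lem:gauss} will convert cost into a number of base points.

Let $Q\ge1$ be an integer and $\xi\in\Z^n\setminus\{0\}$. Let $i$ be the first index with $|\xi_i|=|\xi|$, and let $\theta$ be a nearest point of $Q^{-1}\Z^n$ to $\xi/\xi_i$, rounding each coordinate by a fixed rule. We call $(i,\theta)$ the \emph{$Q$-direction} of $\xi$. It is the same for $\xi$ and $-\xi$, it takes $O(Q^{n-1})$ values, and
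\begin{equation}\label{eq:dir}
\theta_i=1,\qquad|\theta|\le1,\qquad|\xi-\xi_i\theta|\le|\xi|/(2Q).
\end{equation}
The \emph{tube} with direction $(i,\theta)$, length $L\ge1$ and width $\omega\ge1$ is
\[
\{s\theta+u:\ |s|\le L,\ u_i=0,\ |u|\le\omega\}.
\]
It is a parallelepiped of size $L\omega^{n-1}$. A tube of width $1$ contains $O(L)$ lattice points.

\begin{lemma}[Trading dimension for rank]\label{lem:split}
Let $N\le L\le K$, and put
\[
\Gamma_L=\{\alpha\in\Z^n:\ |\alpha|\le2\omega_L,\ \alpha_i=0\text{ for some }i\},\qquad J=\#\Gamma_L\lesssim\kappa_L .
\]
There are a set $\Lambda_L\subset\Z^n$ of cost $O(N^n)$ and Fourier projections $(\Pi_\alpha)_{\alpha\in\Gamma_L}$ onto disjoint sets of frequencies with the following property. Let $c>0$, and let $w,v$ be real trigonometric polynomials with $\deg v\le2L$. Then
\[
\Sigma_L(w,v,c):=c^2w^2+2wv+c^{-2}\cR_L(v),\qquad \cR_L(v):=J\sum_\alpha|\Pi_\alpha v|^2,
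\]
is a sum of $2J$ squares of real trigonometric polynomials with spectra in $(\spec w+\Gamma_L)\cup\Lambda_L$. Moreover,
\begin{equation}\label{eq:rem}
\|\cR_L(v)\|_{H^2}\lesssim L^2\kappa_L\sum_\alpha\|\Pi_\alpha v\|_4^2\lesssim L^2\kappa_LN^{n/2}\|v\|_2^2 .
\end{equation}
\end{lemma}

\begin{proof}
Take $Q=\lceil L/\omega_L\rceil\le2L/\omega_L$. Let $\Lambda_L$ be the set of lattice points in the tubes of length $2L$ and width $1$ along all $Q$-directions. It is symmetric, and both its cost and its cardinality are $O(LQ^{n-1})=O(N^n)$.

Let $0<|\xi|\le2L$, with $Q$-direction $(i,\theta)$. Round each coordinate of $\xi_i\theta$ to a nearest integer to obtain $\xi'\in\Lambda_L$, and put $\alpha(\xi)=\xi-\xi'$. By \eqref{eq:dir}, $\alpha(\xi)_i=0$ and $|\alpha(\xi)|\le\omega_L+\frac12$. Hence $\alpha(\xi)\in\Gamma_L$. Put $\alpha(0)=0$, and let $\Pi_\alpha$ project onto $\{\xi:|\xi|\le 2L,\ \alpha(\xi)=\alpha\}$.

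Then $v=\sum_\alpha\Pi_\alpha v$, and $e^{-\ii\alpha\cdot z}\Pi_\alpha v$ has spectrum in $\Lambda_L$. Apply \eqref{eq:key} with $v_\alpha=\Pi_\alpha v$, and split each function into its real and imaginary parts. This gives the sum of squares, because $\spec w$, $\Gamma_L$ and $\Lambda_L$ are symmetric. Finally, $\cR_L(v)$ has degree at most $4L$ and each $\Pi_\alpha v$ has $O(N^n)$ frequencies, so \eqref{eq:rem} follows from \eqref{eq:bern}.
\end{proof}

For real $f\in L^2(\T^n)$, let $S_Mf$ be its Fourier sum over $|\xi|\le M$, and let $f_L=S_Lf-S_{L/2}f$. For each dyadic $L\in(N,K]$, divide the lattice points with $L/2<|\xi|\le L$ into classes $T$ according to their $L$-direction. By \eqref{eq:dir} there are $O(L^{n-1})$ classes, each symmetric and contained in a tube of length $L$ and width $1$. Thus $f_L=\sum_Tf_T$, where $f_T$ is the real function obtained by projecting $f$ onto $T$.

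Attach independent uniform variables $U_T\in[0,1]$ to all classes at all scales. They are the only randomness in the construction. For $s\ge1$, say that a class at scale $L$ is \emph{$s$-retained} if $U_T\le1/(s\kappa_L)$, and put
\[
f_L^{(s)}=s\kappa_L\sum_{T\ s\text{-retained}}f_T .
\]

\begin{lemma}[Random thinning]\label{lem:thin}
For every deterministic Fourier projection $\Pi$,
\[
\E\|\Pi(f_L-f_L^{(s)})\|_4^2\lesssim(s\kappa_L)^{3/2}L^{1/2}\|\Pi f_L\|_2^2 .
\]
For $1\le\omega\le N$, the union of the sets $T+[-2\omega,2\omega]^n$ over the $s$-retained classes at scale $L$ has expected cost $O(N^n\omega^{n-1}/s)$.
\end{lemma}

\begin{proof}
Write $f_L-f_L^{(s)}=\sum_TY_Tf_T$. The $Y_T$ are independent and centered, with $\E Y_T^2\le s\kappa_L$ and $\E Y_T^4\le2(s\kappa_L)^3$. Expanding the fourth power at each point gives
\[
\E\Big|\sum_TY_T\Pi f_T\Big|^4\lesssim(s\kappa_L)^3\Big(\sum_T|\Pi f_T|^2\Big)^2 .
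\]
Since $\#T\lesssim L$, \eqref{eq:bern} gives
\[
\Big\|\sum_T|\Pi f_T|^2\Big\|_2\le\sum_T\|\Pi f_T\|_4^2\lesssim L^{1/2}\|\Pi f_L\|_2^2 .
\]
The first claim follows by integration and Jensen's inequality.

Each set $T+[-2\omega,2\omega]^n$ lies in a tube of length $L+2\omega\le3L$ and width $1+4\omega$, which has size $O(L\omega^{n-1})$. The expected number of retained classes is $O(L^{n-1}/(s\kappa_L))$. Multiplying these bounds proves the second claim.
\end{proof}

\begin{lemma}[Approximate division by a power]\label{lem:poly}
Let $\ell\ge1$ be odd, and let $k=2j+1$ with $j\ge0$ an integer. There is a real polynomial $\varphi$ of degree at most $2j\ell$ such that
\[
|\varphi(s)|\le\ell^{k-1},\qquad|s-s^k\varphi(s)|\le\sqrt j/\ell\qquad\text{for }|s|\le1 .
\]
\end{lemma}

\begin{proof}
For $j=0$ take $\varphi=1$. Otherwise let $F(s)=(T_\ell(s)/(\ell s))^2$, where $T_\ell$ is the Chebyshev polynomial. Since $\ell$ is odd, $F$ is an even polynomial with $F(0)=1$, and $F(\sin\vartheta)=\sin^2(\ell\vartheta)/(\ell\sin\vartheta)^2$. Hence $0\le F(s)\le\min\{1,(\ell s)^{-2}\}$ on $[-1,1]$.

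We also have $1-F(s)\le(\ell s)^2$. This is clear if $\ell|s|\ge1$. If $0<\ell s<1$, then $\ell s\le\ell\arcsin s\le\pi/2$, so $F(s)\ge(\sin(\ell s)/(\ell s))^2\ge1-(\ell s)^2$.

Take $\varphi=((1-F)/s^2)^j$. Then $|\varphi|\le\ell^{2j}$, and
\[
|s-s^k\varphi(s)|=|s|\big(1-(1-F)^j\big)\le|s|\min\{1,jF\}\le|s|\sqrt{jF}\le\sqrt j/\ell.\qedhere
\]
\end{proof}

\subsection{Approximation by a Sum of Squares}

\begin{proposition}\label{prop:sos}
Let $\beta\ge2n+2$. There is a random set $\Lambda\subset\Z^n\cap[-K^2,K^2]^n$, of expected cost $\lessapprox N^n$, with the following property. For every real $f\in H^\beta$, there is a sum $F$ of $O((K/N)^n)$ squares of real trigonometric polynomials with spectra in $\Lambda$ such that
\[
\E\|F-f^2\|_{H^2}\lessapprox K^{2-\beta}\|f\|^2_{H^\beta}.
\]
\end{proposition}

\begin{proof}
\textbf{Step 1: normalization and scales.}
For $M\ge1$ put $\|G\|_{(M)}=\sum_\xi|\hat G(\xi)|(1+|\xi|/M)^2$. This is a Banach algebra norm with $\|G\|_\infty\le\|G\|_{(M)}$ and $\|G\|_{C^2}\lesssim M^2\|G\|_{(M)}$. By homogeneity we may take $\|f\|_{H^\beta}$ to be a small constant. Since $\beta>2+n/2$, the Cauchy-Schwarz inequality then gives, for all $M\ge1$,
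\begin{equation}\label{eq:norm}
\|f\|_{(M)}\le\tfrac14,\qquad\|f-S_Mf\|_{(M)}\le\tfrac14M^{n/2-\beta}.
\end{equation}
We also have $\|f_L\|_2\lesssim L^{-\beta}$ and
\begin{equation}\label{eq:tail}
\|f^2-(S_{K/4}f)^2\|_{H^2}\lesssim\|f+S_{K/4}f\|_{C^2}\|f-S_{K/4}f\|_{H^2}\lesssim K^{2-\beta}.
\end{equation}

Let $h=S_Nf$, and let $L$ range over the powers of two in $(N,K/4]$. Call $L$ \emph{low} if $(K/L)^n\ge N$, and \emph{high} otherwise. The low scales precede the high ones. Define
\[
\bar h=h+\sum_{L\text{ low}}f_L,\qquad g^{(s)}=h+\sum_{L\text{ low}}f_L^{(s)},\qquad g=g^{(1)},\qquad e_L=f_L-f_L^{(1)} .
\]
Expanding $\bar h^2$ around $g$ and telescoping over the high scales, we get
\begin{equation}\label{eq:target}
(S_{K/4}f)^2=g^2+(\bar h-g)^2+\sum_LZ_L,\qquad
Z_L=\begin{cases}2g\,e_L,&L\text{ low},\\ (S_Lf+S_{L/2}f)f_L,&L\text{ high}.\end{cases}
\end{equation}
For a random function $G$, put
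\[
\tn G^2=\E\Big[\|G\|_4^2+N^{-2}\sum_i\|\partial_iG\|_4^2+N^{-4}\sum_{i,j}\|\partial_i\partial_jG\|_4^2\Big].
\]
The product rule and H\"older's inequality give
\begin{equation}\label{eq:prod}
\E\|G_1G_2\|_{H^2}\lesssim N^2\,\tn{G_1}\,\tn{G_2}.
\end{equation}

For each scale we will choose a number $\gamma_L\in(0,1]$, a real trigonometric polynomial $W_L$, and a sum $F_L$ of $O(\kappa_L)$ squares. With $c_L^2=\gamma_L/(2\log_2K)$, they will satisfy
\begin{align}
\E\|F_L-c_L^2W_L^2-Z_L\|_{H^2}&\lessapprox K^{2-\beta},\label{eq:goal1}\\
\gamma_LN^2\,\tn{W_L-g}^2&\lesssim K^{2-\beta}.\label{eq:goal2}
\end{align}

\textbf{Step 2: low scales.}
Write $\lambda=L/N$, so that $\kappa_L=\lambda^n$. By Lemma~\ref{lem:thin} and \eqref{eq:bern},
\begin{equation}\label{eq:eL}
\tn{f_L-f_L^{(s)}}\lesssim\lambda^2(s\kappa_L)^{3/4}L^{1/4-\beta}=s^{3/4}\lambda^{3n/4+9/4-\beta}N^{1/4-\beta}.
\end{equation}
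The exponent of $\lambda$ is negative, so summing over the low scales gives
\begin{equation}\label{eq:gs}
\tn{\bar h-g^{(s)}}\lesssim s^{3/4}N^{1/4-\beta}.
\end{equation}
Since $N\ge\sqrt K$, we have $N^{5/2-2\beta}\le K^{2-\beta}$. In particular,
\begin{equation}\label{eq:ee}
\E\|(\bar h-g)^2\|_{H^2}\lesssim K^{2-\beta}.
\end{equation}
For low $L$, choose
\[
\gamma_L=\kappa_L^{-3/2},\qquad W_L=g^{(\kappa_L)},\qquad F_L=\Sigma_L(W_L,e_L,c_L).
\]
By \eqref{eq:gs}, $\tn{W_L-g}\lesssim\kappa_L^{3/4}N^{1/4-\beta}$, which proves \eqref{eq:goal2}. Next,
\[
F_L-c_L^2W_L^2-Z_L=2(W_L-g)e_L+c_L^{-2}\cR_L(e_L).
\]
By \eqref{eq:prod} and \eqref{eq:eL},
\[
\E\|(W_L-g)e_L\|_{H^2}\lesssim\lambda^{3n/2+9/4-\beta}N^{5/2-2\beta}.
\]
By the first inequality in \eqref{eq:rem}, Lemma~\ref{lem:thin}, and $\sum_\alpha\|\Pi_\alpha f_L\|_2^2=\|f_L\|_2^2$,
\[
c_L^{-2}\,\E\|\cR_L(e_L)\|_{H^2}\lessapprox\kappa_L^{3/2}\cdot L^2\kappa_L\cdot\kappa_L^{3/2}L^{1/2-2\beta}=\lambda^{4n+5/2-2\beta}N^{5/2-2\beta}.
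\]
Both exponents of $\lambda$ are negative when $\beta\ge2n+2$. This proves \eqref{eq:goal1}.

\textbf{Step 3: parameters at the high scales.}
Let $L$ be high. Put $y=K/L\ge4$ and $M=y^n<N$. Let $k=2j+1$ be the least positive odd integer such that
\begin{equation}\label{eq:k}
y^{k(\beta+n)}\ge K^{3/4}.
\end{equation}
Then $k\lesssim\log K$. Choose an odd integer $\ell\in[y^{\beta-2},y^{\beta-1}]$, and set
\[
\gamma_L=K^{3n/4-\beta}\,y^{(2\beta-2)k-n},\qquad W_L=h .
\]
We claim that
\begin{equation}\label{eq:gamma}
\gamma_L\le\min\{1,K^{1-n/4}\},\qquad 2j\ell M\le L .
\end{equation}

Suppose first that $k=1$, so that the second claim is trivial. From $y^n<N$ and $y<K/N$ we get $y^{n+1}<K$. Hence
\[
\gamma_L\le K^{3n/4-\beta+(2\beta-2-n)/(n+1)}\le K^{-n/4},
\]
where the last step is equivalent to $n^2-2\le\beta(n-1)$.

Suppose now that $k\ge3$. By minimality, $y^{(k-2)(\beta+n)}<K^{3/4}$. Since $k\le3(k-2)$, this gives $y^{2\beta k}\le K^{9/2}$. Therefore $\gamma_L\le K^{3n/4+9/2-\beta}\le K^{5/2-5n/4}$, which implies the first claim for $n\ge2$. Also $\ell M\le y^{\beta+n-1}\le K^{3/4}/y=LK^{-1/4}$. As $j\lesssim\log K$, the second claim holds for large $K$.

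By \eqref{eq:bern}, $\|f_{L'}\|_4\lesssim(L')^{n/4-\beta}$ at every scale $L'$, so $\tn{\bar h-h}\lesssim N^{n/4-\beta}$. Together with \eqref{eq:gs}, this gives $\tn{h-g}\lesssim N^{n/4-\beta}$. Thus
\[
\gamma_LN^2\,\tn{h-g}^2\lesssim K^{1-n/4}N^{2+n/2-2\beta}\le K^{2-\beta},
\]
which is \eqref{eq:goal2}.

\textbf{Step 4: squares at the high scales.}
Let $\varphi$ be given by Lemma~\ref{lem:poly} for these $k$ and $\ell$. Define
\[
a=S_Mf,\qquad b=h-a,\qquad w=\tfrac12a^k,\qquad v=2\varphi(a)f_L,\qquad u=\tfrac12\sum_{i=0}^{k-1}a^{k-1-i}(-b)^i .
\]
By \eqref{eq:gamma}, $\deg v\le2L$. By \eqref{eq:norm}, $\|a\|_{(M)}\le\frac14$ and $\|b\|_{(M)}\le\frac14M^{n/2-\beta}$. Hence $\|u\|_{(M)}\le\frac12k4^{1-k}\le\frac12$. Since $k$ is odd, $uh=\frac12(a^k+b^k)$. Clearing denominators verifies the identity
\begin{equation}\label{eq:complete}
w^2+\frac{(h-uw)^2}{1-u^2}=h^2+\frac{(w-uh)^2}{1-u^2}=h^2+\frac{b^{2k}}{4(1-u^2)} .
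\end{equation}
Put $I=\lceil\beta\log_2K\rceil$ and
\[
h_0=(h-uw)\sum_{i=0}^I\binom{2i}{i}4^{-i}u^{2i},\qquad F_L=\Sigma_L(w,v,c_L)+c_L^2h_0^2 .
\]
Then $\deg h_0\lesssim N\log^2K$. The sum in $h_0$ differs from $(1-u^2)^{-1/2}$ by at most $4^{-I}$ in the norm $\|\cdot\|_{(M)}$. So \eqref{eq:complete} shows that, up to an error of $H^2$ norm $O(M^24^{-I})=O(K^{2-\beta})$,
\[
F_L-c_L^2h^2-Z_L=\underbrace{\frac{c_L^2\,b^{2k}}{4(1-u^2)}}_{E_1}+\underbrace{\big(2a^k\varphi(a)-S_Lf-S_{L/2}f\big)f_L}_{E_2}+\underbrace{c_L^{-2}\cR_L(v)}_{E_3}.
\]

For the first term, the algebra norm gives
\begin{align*}
\|E_1\|_{H^2}\lesssim\gamma_LM^{2-k(2\beta-n)}&=K^{3n/4-\beta}\,y^{n+k(2\beta-2)-kn(2\beta-n)}\\
&\le K^{3n/4-\beta}\,y^{-k(n-1)(2\beta-n-2)}\le K^{3/4-\beta}.
\end{align*}
Here we used $n\le kn$, and then $2\beta-n-2\ge\beta+n$ together with \eqref{eq:k}.

The term $E_2$ has degree $\lessapprox L$. By Lemma~\ref{lem:poly} and \eqref{eq:norm}, the factor multiplying $f_L$ is bounded pointwise by $2\sqrt j/\ell+M^{n/2-\beta}$. This is $\lessapprox y^{2-\beta}$, since $n(\beta-n/2)\ge\beta$. Therefore
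\[
\|E_2\|_{H^2}\lessapprox L^2\,y^{2-\beta}L^{-\beta}=K^{2-\beta}.
\]

For the last term, $\|v\|_2^2\lesssim\ell^{2(k-1)}L^{-2\beta}\le y^{(2\beta-2)(k-1)}L^{-2\beta}$, and $\kappa_LN^{n/2}=L^nN^{-n/2}\le K^{3n/4}y^{-n}$. By \eqref{eq:rem},
\[
\|E_3\|_{H^2}\lessapprox\gamma_L^{-1}\,(K/y)^{2-2\beta}\,K^{3n/4}y^{-n}\,y^{(2\beta-2)(k-1)}=K^{2-\beta}.
\]
This proves \eqref{eq:goal1} at the high scales.

\textbf{Step 5: removing the terms $c_L^2W_L^2$ from $g^2$.}
There are at most $\log_2K$ scales, so $c_0^2:=1-\sum_Lc_L^2\ge\frac12$. Put
\[
G=c_0^{-1}\Big(g-\sum_Lc_L^2W_L\Big),\qquad F=G^2+\sum_LF_L .
\]
Expanding around $g$ gives
\[
G^2+\sum_Lc_L^2W_L^2-g^2=\sum_Lc_L^2(W_L-g)^2+c_0^{-2}\Big(\sum_Lc_L^2(W_L-g)\Big)^2 .
\]
By \eqref{eq:prod} and the Cauchy-Schwarz inequality, the right side has expected $H^2$ norm $\lesssim N^2\sum_Lc_L^2\tn{W_L-g}^2$. By \eqref{eq:goal2} this is $O(K^{2-\beta})$. Combining it with \eqref{eq:tail}, \eqref{eq:target}, \eqref{eq:goal1} and \eqref{eq:ee}, we obtain $\E\|F-f^2\|_{H^2}\lessapprox K^{2-\beta}$.

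\textbf{Step 6: number of squares and cost.}
The number of squares is $O(1+\sum_L\kappa_L)=O((K/N)^n)$. At a low scale,
\[
\kappa_L=\frac{K^n}{N^n(K/L)^n}\le N^{n-1},
\]
so $\omega_L\le N$. By Lemma~\ref{lem:split}, all the spectra lie in the union of the following sets.
\begin{enumerate}
\item A cube of side $O(N\log^2K)$. It contains the spectra of $h$ and of each $h_0$, and the sets $\spec h+\Gamma_L$ for low $L$.
\item The sets $\Lambda_L$, each of cost $O(N^n)$.
\item The $1$-retained classes at the low scales. Together with the cube they contain $\spec G$. By Lemma~\ref{lem:thin} with $s=\omega=1$, their expected cost is $O(N^n)$ per scale.
\item For each pair of low scales $L,L'$, the sets $T+\Gamma_L$, where $T$ is a $\kappa_L$-retained class at scale $L'$. By Lemma~\ref{lem:thin} with $s=\kappa_L$ and $\omega=\omega_L$, their expected cost is $O(N^n)$ per pair.
\item For each high $L$, the set $[-kM,kM]^n+\Gamma_L$. Every point of $\Gamma_L$ has a zero coordinate, so this set is covered by $n$ parallelepipeds of size
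\[
kM(kM+2\omega_L)^{n-1}\lessapprox M^n+M\kappa_L\le2N^n .
\]
The last step uses $M<N$ and $M\kappa_L=(K/N)^n\le N^n$.
\end{enumerate}
Let $\Lambda$ be the set of lattice points in this union. It does not depend on $f$, it lies in $[-K^2,K^2]^n$ for large $K$, and its expected cost is $\lessapprox N^n$.
\end{proof}

\section{Compression to a Gaussian PSD Model}

\subsection{From Frequencies to Base Points}

A translation and a dilation map Gaussian PSD models to Gaussian PSD models of the same dimension and rank. They change Sobolev norms only by constant factors. In Lemma~\ref{lem:gauss} and in the proof of Theorem~\ref{thm:upper} we may therefore assume that $0\in\Omega\subset[-1,1]^n$. Put $E(z)=k_\eta(z,0)$, so that
\begin{equation}\label{eq:factor}
k_\eta(z,z')=E(z)\,E(z')\exp\big(2z'^\top\diag(\eta)z\big).
\end{equation}

\begin{lemma}\label{lem:gauss}
Let $\Lambda\subset\Z^n$ have cost at most $V\ge1$, and let $\delta\in(0,\frac14)$. There are $m\lesssim V\log^n(V/\delta)$ points $z_i\in\Omega$ such that every $e^{\ii\xi\cdot z}$ with $\xi\in\Lambda$ is within $\delta$, in $C^2([-1,1]^n)$, of the complex span of the functions $k_\eta(\cdot,z_i)/E$.
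\end{lemma}

\begin{proof}
Consider one parallelepiped of the cover, with generators $\theta_i$ and sides $k_i\le V$. If $\xi=\sum_is_i\theta_i$ with $|s_i|\le k_i$, then $e^{\ii\xi\cdot z}=\prod_ie^{\ii s_i\theta_i\cdot z}$. Replace the $i$-th factor by its Taylor polynomial in $\theta_i\cdot z$ of degree $J_i=\lceil C(k_i+\log(V/\delta))\rceil$. Since $|\theta_i\cdot z|\le n$, the $C^2$ error in this factor is
\[
\lesssim k_i^2\,\frac{(nk_i)^{J_i-1}}{(J_i-1)!}\lesssim V^22^{-J_i}
\]
for large $C$. Each factor has $C^2$ norm $O(V^2)$. So for large $C$ the product is within $\delta/2$ of a linear combination of the monomials $\prod_i(\theta_i\cdot z)^{j_i}$ with $0\le j_i\le J_i$.

Each such monomial is the $C^2$ limit, as $\tau\to0$, of $\prod_i\big((e^{\tau\theta_i\cdot z}-1)/\tau\big)^{j_i}$. By \eqref{eq:factor}, these functions lie in the span of the $k_\eta(\cdot,z')/E$ with
\[
z'=\tfrac\tau2\diag(\eta)^{-1}\sum_il_i\theta_i,\qquad l_i\in\{0,\dots,J_i\}.
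\]
The set $\Lambda$ is finite, so one small $\tau$ gives total error at most $\delta$ for all its frequencies and puts all these points in $\Omega$. Their number is at most $\prod_i(J_i+1)\lesssim\log^n(V/\delta)\prod_ik_i$. Take the union over the cover.
\end{proof}

\subsection{Final Approximation Bound (Proof of Theorem~\ref{thm:upper})}

\begin{proof}
Constants may now depend on $d,\beta,q,B,R,\eta$. By the Sobolev extension theorem on a box and a smooth cutoff, each $f_j/E$ extends to a real function in $H^\beta(\T^n)$ of norm $O(1)$. Apply Proposition~\ref{prop:sos} to these $q$ functions, with the same random set $\Lambda$, and add the results.

By Markov's inequality, with probability at least $\frac12$ the set $\Lambda$ has cost $\lessapprox N^n$ and
\[
\Big\|\sum_{l=1}^{\rho}G_l^2-p^\star/E^2\Big\|_{W_2^2(\Omega)}\lessapprox K^{2-\beta},\qquad\rho\lesssim(K/N)^n,\qquad\spec G_l\subset\Lambda ,
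\]
with the same error bound on $\T^n$ for the extensions. On this event $\|G_l\|_2\lesssim1$. Since $\Lambda\subset[-K^2,K^2]^n$, it follows that $\sum_\xi|\hat G_l(\xi)|\lesssim K^n$ and $\|G_l\|_{C^2}\lesssim K^{n+4}$.

Apply Lemma~\ref{lem:gauss} with $\delta=K^{-\beta-3n-4}$. It gives $m\lessapprox N^n$ base points that do not depend on the $f_j$. Replace each exponential in $G_l$ by its approximation and take the real part. We obtain $\tilde G_l$ with $\|\tilde G_l-G_l\|_{C^2}\lesssim K^n\delta$, such that $E\tilde G_l$ is a real linear combination of the $k_\eta(\cdot,z_i)$. Then $p_A=\sum_l(E\tilde G_l)^2$ is a Gaussian PSD model of dimension $m$ and rank at most $\rho$, and
\[
\|p_A-p^\star\|_{W_2^2(\Omega)}\lessapprox K^{2-\beta}+K^{3n+4}\delta\lesssim K^{2-\beta}.
\]
Since $\cL p_A=\cL(p_A-p^\star)$, Assumption~\ref{as:coef} gives $\err(p_A)\lesssim\|p_A-p^\star\|_{W_2^2(\Omega)}$.

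Let $K$ be the least power of two above $C_1\eps^{-1/(\beta-2)}(\log\frac1\eps)^{C_1}$. For large $C_1$, both errors are at most $\eps$. Let $N$ be the least power of two that is at least $\max\{\sqrt K,\frac14Kr^{-1/n}\}$. Then $\sqrt K\le N\le K/4$ and $(K/N)^n\le4^nr$. Also $N^n\lesssim\max\{K^{n/2},K^n/r\}$. These are the stated bounds on the rank and the dimension.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sampling}}

\begin{proof}
Work on the event of Theorem~\ref{thm:upper}, and let $A$ be the matrix it provides. By the trace theorem, $\mathcal J(A)\lesssim\|p_A-p^\star\|^2_{W_2^2(\Omega)}\le\eps^2$. Hence $\mathcal J(\hat A)\lesssim\eps^2$.

Put $w=p_{\hat A}-p^\star$, which is $C^2$ on $\overline\Omega$ by Sobolev embedding. Let $\phi(s)=\sqrt{s^2+\delta^2}$. Assumption~\ref{as:coef} allows integration by parts in each coordinate, and we get
\[
\frac d{dt}\int_\X\phi(w)=\int_\X\phi'(w)\,\cL w-\int_{\partial\X}\phi'(w)\,(\cF w)_\perp+\int_\X\phi''(w)\,\nabla w\cdot(\mu w-D\nabla w).
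\]
Here $|\phi'|\le1$, the term containing $D$ is non-positive, and $w\phi''(w)\to0$ boundedly as $\delta\to0$. Integrating in time and letting $\delta\to0$ gives, for every $t$,
\[
\|w(\cdot,t)\|_{L^1(\X)}\le\|w(\cdot,0)\|_{L^1(\X)}+\|\cL w\|_{L^1(\Omega)}+\|(\cF w)_\perp\|_{L^1(\partial\X\times(0,R))}\lesssim\mathcal J(\hat A)^{1/2}\lesssim\eps .
\]
The boundary condition makes $p^\star(\cdot,t)$ a probability density on $\X$. So for small $\eps$, the normalized restriction of $p_{\hat A}(\cdot,t)$ is within $O(\eps)$ of it in $L^1(\X)$. As $\X$ is bounded, the same holds in Wasserstein-1 distance. Proposition~\ref{prop:sampler}, with $m^2=\tilde O(P_\eps)$, completes the proof.
\end{proof}

\section{Lower Bound}

\subsection{Useful Results}

We use Warren's theorem \cite{war68} in the form that allows zero signs (see \cite{gj95}). If $\nu\ge v$, then $\nu$ real polynomials of degree at most $k$ in $v$ variables realize at most $(8ek\nu/v)^v$ sign vectors in $\{-1,0,1\}^\nu$.

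\begin{lemma}\label{lem:warren}
Consider $\nu$ real polynomials of degree at most $k\ge1$ in $v$ variables. Suppose that every $\varsigma\in\{-1,1\}^\nu$ differs in at most $\nu/4$ coordinates from one of their sign vectors. Then $v\ge\nu/(8\log(8ek\nu))$.
\end{lemma}

\begin{proof}
We may assume $v\le\nu$. By Hoeffding's inequality, a fixed sign vector is this close to at most a fraction $e^{-\nu/8}$ of the vectors $\varsigma$. Hence $e^{\nu/8}\le(8ek\nu)^v$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Implicit constants depend only on $d,\beta,R,D$. Let $\delta>0$ be a small constant, to be fixed below, and put $K=\lfloor(\delta/\eps)^{1/(\beta-2)}\rfloor$. Then $\eps\le\delta K^{2-\beta}$. We take $\eps_0$ small enough that $K$ is large.

\textbf{Step 1: a family of solutions.}
Fix a closed cube $\Omega'\subset\Omega$, and move the origin to its lowest corner. For a small constant $c'$, the grid $\mathcal G=K^{-1}\{0,\dots,\lfloor c'K\rfloor\}^n$ has $\nu\asymp K^n$ points, and its cells $\zeta+K^{-1}[0,1]^n$ lie in $\Omega'$.

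Let $\bar p(x)$ be a smooth positive probability density on $\R^d$ that is constant on $\X$. Fix a non-zero $\Phi\in C_c^\infty((0,1)^n)$, and put $\phi=\partial_{x_1}\Phi$. For $\varsigma\in\{-1,1\}^{\mathcal G}$, define
\begin{align*}
p_\varsigma(z)&=\bar p(x)+K^{-\beta}\sum_{\zeta\in\mathcal G}\varsigma_\zeta\,\phi(K(z-\zeta)),\\
\mu_\varsigma(z)&=\frac1{p_\varsigma(z)}\Big(D\nabla p_\varsigma(z)-\mathbf e_1K^{-\beta}\sum_{\zeta\in\mathcal G}\varsigma_\zeta\,(\partial_t\Phi)(K(z-\zeta))\Big),
\end{align*}
where $\mathbf e_1$ is the first coordinate vector of $\R^d$. For large $K$, each $p_\varsigma(\cdot,t)$ is a positive probability density. Direct differentiation shows that $p_\varsigma$ solves \eqref{eq:fpe} with drift $\mu_\varsigma$.

Since $\beta>2$, both $\mu_\varsigma$ and its spatial derivatives are $O(1)$ on $\Omega$. For each fixed integer $j\ge0$, the derivatives of order $j$ of $\sqrt{p_\varsigma}-\sqrt{\bar p}$ are $O(K^{j-\beta})$. Interpolation between integer orders gives $\|\sqrt{p_\varsigma}\|_{W_2^\beta(\Omega)}\lesssim1$. So all these pairs belong to $\mathcal P_B$ for a fixed $B$.

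\textbf{Step 2: removing the drift.}
Let $\Delta_D=\sum_{i,j}D_{ij}\partial_{x_i}\partial_{x_j}$ and $H=\partial_t-\Delta_D$. For $u\in[0,1]^n$,
\[
Hp_\varsigma(\zeta+u/K)=\varsigma_\zeta K^{2-\beta}\big(K^{-1}\partial_t\phi-\Delta_D\phi\big)(u).
\]
The function $-\Delta_D\phi$ has integral zero. It is not identically zero, because $D$ is positive definite. Hence there are a ball $U\subset(0,1)^n$ and $c_1>0$ such that, for large $K$,
\begin{equation}\label{eq:signal}
\varsigma_\zeta\,Hp_\varsigma(\zeta+u/K)\ge c_1K^{2-\beta}\qquad(u\in U,\ \zeta\in\mathcal G).
\end{equation}

Let $\tilde p=p_A$ be the model provided for $(p_\varsigma,\mu_\varsigma)$, and let $w=\tilde p-p_\varsigma$. Take $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ on $\Omega'$. Integration by parts gives
\[
\int\chi^2\,\nabla w^\top D\nabla w=\int\chi^2w\,\cL w+\int\chi\,\partial_t\chi\,w^2-\int\chi^2w\dv(\mu_\varsigma w)-2\int\chi w\,\nabla\chi^\top D\nabla w .
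\]
Since $\|w\|_{L^2(\Omega)}+\|\cL w\|_{L^2(\Omega)}\le\eps$, it follows that $\|\chi\nabla w\|_{L^2}^2\lesssim\eps^2+\eps\|\chi\nabla w\|_{L^2}$. Thus $\|\nabla w\|_{L^2(\Omega')}\lesssim\eps$. As $Hw=\cL w-\dv(\mu_\varsigma w)$, we conclude that $\|Hw\|_{L^2(\Omega')}\lesssim\eps$. Therefore
\begin{equation}\label{eq:noise}
\sum_{\zeta\in\mathcal G}\int_{[0,1]^n}|Hw(\zeta+u/K)|^2\,du\lesssim\nu\,\delta^2K^{4-2\beta}.
\end{equation}

\textbf{Step 3: the bound in terms of the rank.}
By \eqref{eq:noise}, some $u\in U$ satisfies $\sum_\zeta|Hw(\zeta+u/K)|^2\lesssim\nu\delta^2K^{4-2\beta}$. For small $\delta$, \eqref{eq:signal} then shows that $H\tilde p(\zeta+u/K)$ has sign $\varsigma_\zeta$ for all but $\nu/4$ points $\zeta$.

The translate $p'=\tilde p(\cdot+u/K)$ is again a model of dimension at most $m$ and rank at most $r'=\min\{r,m\}$. With $E=k_\eta(\cdot,0)$, formula \eqref{eq:factor} lets us write
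\[
p'(z)=E(z)^2\sum_{l=1}^{r'}\Big(\sum_{i=1}^ma_{li}\,e^{b_i\cdot z}\Big)^2 .
\]
The coordinates of $K\zeta$ are non-negative integers of size $O(K)$. So $E(\zeta)^{-2}Hp'(\zeta)$ is a polynomial of degree $O(K)$ in the $O(mr')$ quantities $a_{li}$, $b_{ij}$, $e^{b_{ij}/K}$ and $\eta_j$. These $\nu$ polynomials do not depend on $\varsigma$. Lemma~\ref{lem:warren} gives
\[
m\min\{r,m\}\gtrsim K^n/\log K .
\]

\textbf{Step 4: the bound in terms of the smoothness.}
Take $\vartheta\in C_c^\infty(U)$ with $\vartheta\ge0$ and $\int\vartheta=1$. Put $\psi=-K^{-1}\partial_t\vartheta-\Delta_D\vartheta$, and define
\[
I_\zeta(p)=\int\psi(u)\,p(\zeta+u/K)\,du=K^{-2}\int\vartheta(u)\,Hp(\zeta+u/K)\,du .
\]
By \eqref{eq:signal} and \eqref{eq:noise},
\[
\varsigma_\zeta I_\zeta(p_\varsigma)\ge c_1K^{-\beta},\qquad\sum_\zeta|I_\zeta(w)|^2\lesssim\nu\delta^2K^{-2\beta}.
\]

Let $S=\lceil\delta^{-2}K^{2\beta}\rceil$. For $l=1,\dots,S$, draw independently a uniform point $u_l\in[0,1]^n$ and a centered Gaussian vector $Y_l$ with covariance $A$. Put $g_l=\sum_iY_{li}\,k_\eta(\cdot,z_i)$, so that $\E g_l(z)^2=\tilde p(z)$ and $\E g_l(z)^4=3\tilde p(z)^2$. Then
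\[
\hat I_\zeta=\frac1S\sum_{l=1}^S\psi(u_l)\,g_l(\zeta+u_l/K)^2
\]
has mean $I_\zeta(\tilde p)$, and
\[
\sum_\zeta\operatorname{Var}\hat I_\zeta\lesssim S^{-1}K^n\|\tilde p\|^2_{L^2(\Omega)}\lesssim\nu\delta^2K^{-2\beta}.
\]
So some realization satisfies $\sum_\zeta|\hat I_\zeta-I_\zeta(p_\varsigma)|^2\lesssim\nu\delta^2K^{-2\beta}$. For small $\delta$, the sign of $\hat I_\zeta$ is then $\varsigma_\zeta$ for all but $\nu/4$ points. We now fix $\delta$.

The ratio $E(\zeta+u_l/K)/E(\zeta)$ is the exponential of an affine function of $\zeta$. By \eqref{eq:factor}, there are therefore real numbers $s_l,a_{li}$ and vectors $b_i,b'_l\in\R^n$ with
\[
E(\zeta)^{-2}\hat I_\zeta=\sum_{l=1}^Ss_l\,e^{b'_l\cdot\zeta}\Big(\sum_{i=1}^ma_{li}\,e^{b_i\cdot\zeta}\Big)^2\qquad(\zeta\in\mathcal G).
\]
This is a polynomial of degree $O(K)$ in the $O(mS)$ quantities $s_l$, $a_{li}$, $e^{b_{ij}/K}$ and $e^{b'_{lj}/K}$. Lemma~\ref{lem:warren} gives $mK^{2\beta}\gtrsim K^n/\log K$.

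Since $K\asymp\eps^{-1/(\beta-2)}$, Steps 3 and 4 together prove the theorem.
\end{proof}

\end{document}
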